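# Limits of Polynomial-Time Preprocessing for Incremental Consistent Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent database may become inconsistent after $m$ updates. Incremental consistent query answering asks which answers hold in all repairs of the result. Lopatenko and Bertossi showed that, for denial constraints, ground queries and cardinality-based repairs, this problem is fixed-parameter tractable in $m$. We determine how much of it can be done in time polynomial in both the database and $m$.

For every fixed set of denial constraints with at most $d\ge3$ database atoms each, all but $(1+o(1))\,m^{d-1}/(d-1)!$ of the consistently true tuples can be certified in polynomial time. For one fixed constraint, no smaller leading constant is possible unless P = NP. Every instance can also be reduced to $O(m^{d-1})$ tuples. Unless NP ⊆ coNP/poly, there is in general no compression to $O(m^{d-1-\varepsilon})$ bits, even for comparison-free constraints over relations of arity three, or of arity two when $d$ is odd.

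We also consider repairs that minimize the number of changed attribute values, over an infinite domain and with attribute changes as updates. If the constraints use only the comparisons $=$ and $\ne$, the problem is fixed-parameter tractable for conjunctive queries. However, a fixed set of functional dependencies admits no polynomial compression unless NP ⊆ coNP/poly, and order comparisons make the problem W[1]-hard.

## 1 Introduction

In *consistent query answering* (CQA), a database that violates its integrity constraints is represented by its *repairs*, the consistent instances closest to it. An answer is accepted if every repair returns it [3]. The *C-repair semantics* measures closeness by the number of tuples in which two instances differ. The *A-repair semantics* measures it by the changes made to attribute values.

Lopatenko and Bertossi [16] introduced *incremental* CQA, where the inconsistency is caused by $m$ updates to a consistent database. For denial constraints and conjunctions of ground literals, they proved that incremental CQA under C-repairs is fixed-parameter tractable (FPT) in $m$ [16, Theorem 7]. They left the parameterized complexity under A-repairs open.

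Their algorithm is exponential in $m$. A fully polynomial algorithm cannot be expected, since any instance can be built by insertions into the empty one. There are two natural ways to improve the result nevertheless. One is to certify most of the consistent answers in polynomial time. The other is to shrink the instance in polynomial time, so that the exponential search runs on a small *kernel*. The difficulty in both is that a few updates can affect many old tuples.

**Example 1.** Consider the constraint $\forall xy\,\neg(E(x,y)\wedge V(x)\wedge V(y))$ and the consistent instance $\{E(i,j):1\le i<j\le m\}$. After inserting $V(1),\dots,V(m)$, we must delete $m-1$ tuples. For any $i<j$, we can do so by deleting $E(i,j)$ and all $V$-tuples other than $V(i)$ and $V(j)$. Thus $m$ insertions invalidate $\binom m2$ old answers. □

In Section 3 we find the limits of both improvements for constraints with at most $d\ge 3$ database atoms.

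- A polynomial-time algorithm certifies all consistently true tuples, with at most $m^{d-1}/(d-1)!+O(m^{d-2})$ exceptions (Theorem 1). The leading constant is optimal unless P = NP (Theorem 3).
- A polynomial-time algorithm finds a subinstance with $O(m^{d-1})$ tuples that determines all C-repairs (Theorem 2). Unless NP ⊆ coNP/poly, no form of compression achieves a smaller exponent. This holds already for arity three, and for arity two when $d$ is odd (Theorem 4).

The algorithms work for every fixed set of such constraints. Each lower bound is proved for a particular fixed set.

The closest earlier results concern $d$-Hitting Set with solution size $k$. Abu-Khzam [1] gave a kernel with $(2d-1)k^{d-1}+k$ elements, and Liu and Xiao [15] reduced the coefficient to $2d-2$. These kernels are only required to preserve the existence of a solution. We have to keep all minimum solutions, and we obtain optimal coefficients for doing so. Sheng and Xiao [21] recently reached $O(k\log^3k)$ elements with a randomized kernel. Theorem 4 shows that, for deterministic kernels, no polynomial saving is available when the elements are database tuples.

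With a relation of arity $d-1$, the bound of Theorem 4 would be a routine consequence of the work of Dell and van Melkebeek [7]. Encoding that relation by binary ones roughly doubles the number of atoms, and so loses half of the exponent. Our construction avoids this loss.

In Section 4 we answer the question of [16] on A-repairs, for unit costs, attribute changes and an infinite domain. The problem is FPT when the only comparisons are $=$ and $\neq$ (Theorem 5). But the polynomial bounds of Section 3 have no counterpart, even for functional dependencies: $m$ changes can invalidate $2^{\Omega(m)}$ old answers (Theorem 6). With order comparisons the problem is W[1]-hard (Theorem 7).

All results refer to data complexity, so hidden constants may depend on the schema and the constraints. "Polynomial time" always means polynomial in both the database and the update sequence.

## 2 Repairs, Certifiers and Compressions

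A *denial constraint* is a sentence $\forall\bar x\,\neg(A_1\wedge\dots\wedge A_r\wedge\gamma)$. Here the $A_i$ are database atoms, and $\gamma$ is a conjunction of comparisons between their variables and constants. We omit the quantifiers from now on. Functional dependencies (FDs) are a special case.

**Definition 1.** An *incremental instance* is a pair $(D,U)$, where $D$ is consistent and $U$ is a sequence of $m\ge1$ tuple insertions, tuple deletions or attribute changes. We write $D'=U(D)$. A tuple of $D'$ is *certain* if it belongs to every repair of $D'$, and *uncertain* otherwise. □

Thus a ground atomic query is consistently true exactly when it is a certain tuple.

A *conflict* is the set of tuples used by a violation of a constraint. The conflicts are the edges of a hypergraph on $D'$ that can be computed in polynomial time [5]. A *transversal* is a set that meets every edge, and $\tau$ denotes the minimum size of one. The C-repairs are the sets $D'\setminus S$, where $S$ is a minimum transversal. Since $D$ is consistent, $X_0=D'\setminus D$ is a transversal of size at most $m$. A-repairs are defined in Section 4.

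**Definition 2.** (a) A *certifier* is a polynomial-time algorithm that, given $(D,U)$, returns a set of certain tuples. Its *loss* is the number of certain tuples it does not return.

(b) A *compression of size* $f(m)$ is a polynomial-time algorithm that maps $(D,U)$ and a tuple $t$ to a string of at most $f(m)$ bits. Membership of this string in some fixed language must determine whether $t$ is certain. □

For comparison-free constraints, constants can be renamed, so a kernel with $n$ tuples gives a compression of size $O(n\log n)$. Our compression bounds use the following special case of the complementary witness lemma.

**Lemma 1** [7]. *Let $L$ be NP-hard and let $t(s)\ge 1$ be polynomially bounded. Suppose that a polynomial-time algorithm maps any $t(s)$ instances of $L$ of size at most $s$ to a string of length $O(t(s))$, whose membership in a fixed language determines whether at least one of them is positive. Then* NP ⊆ coNP/poly. □

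## 3 Preprocessing under the C-Repair Semantics

### 3.1 What polynomial time achieves

Let $H$ be a hypergraph with edges of size at most $d$, and with a given transversal $X_0$ of size at most $m$. We enlarge $X_0$ until it contains every minimum transversal. Each new vertex is charged to a drop in the dimension of a space of polynomials. The use of general position for such counting goes back to Lovász [17] and Frankl [8].

Number the vertices by positive integers. For a set $A$ of vertices, put
$$\pi_A=\prod_{v\in A}(z_1+vz_2+\dots+v^{m-1}z_m).$$
For $|B|<m$, let $p_B\in\mathbb Q^m$ be the coefficient vector of $\prod_{b\in B}(T-b)$. Then $\pi_A(p_B)=\prod_{v\in A}\prod_{b\in B}(v-b)$, so
$$\pi_A(p_B)=0\iff A\cap B\ne\emptyset.\tag{1}$$

Fix $X\supseteq X_0$. An edge $e$ is *open* if $e\not\subseteq X$, and its *trace* is the nonempty set $e\cap X$. For $1\le j\le d-1$, let $E_j$ be the set of open edges whose trace has size $j$. Let $L_j$ be the span of all homogeneous degree-$j$ multiples of the polynomials $\pi_{e\cap X}$ with $e\in E_1\cup\dots\cup E_{j-1}$. For $F\subseteq E_j$, define
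$$\rho_j(F)=\dim\big(L_j+\operatorname{span}\{\pi_{e\cap X}:e\in F\}\big).$$
For a set $N$ disjoint from $X$, let $F-N$ consist of the edges of $F$ that avoid $N$. Put
$$\omega_j(X)=\rho_j(E_j),\qquad \delta_j(N)=\rho_j(E_j)-\rho_j(E_j-N).$$
We have $\omega_j(X)\le\binom{m+j-1}{j}$. All these numbers can be computed in polynomial time by Gaussian elimination.

**Lemma 2.** *(a) $\omega_j(X\cup N)\le\omega_j(X)-\delta_j(N)$.*

*(b) If $S$ is a minimum transversal and $N=S\setminus X$, then $|N|\le\sum_{j=1}^{d-1}\delta_j(N)$.*

**Proof:** (a) The space measured by $\omega_j(X\cup N)$ is spanned by the degree-$j$ multiples of $\pi_{e\cap(X\cup N)}$, where $e\not\subseteq X\cup N$ and $|e\cap(X\cup N)|\le j$. If $|e\cap X|<j$, these multiples lie in $L_j$. Otherwise $e\in E_j-N$ and its trace is unchanged. So the dimension is at most $\rho_j(E_j-N)$.

(b) Start with $B_1=S\cap X$, and do the following for $i=1,\dots,|N|$. Since $|B_i|=\tau-|N|+i-1<\tau$, some edge avoids $B_i$. Every such edge meets $N$ and is therefore open. Choose one with a smallest trace $A_i$, and obtain $B_{i+1}$ by adding a vertex of $A_i$ to $B_i$.

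Let $|A_i|=j$. The set $B_i\subseteq X$ meets

- all traces of open edges of size less than $j$, by the choice of $A_i$;
- all traces of edges in $E_j-N$, because these edges meet $S\cap X$;
- all of $A_1,\dots,A_{i-1}$.

It does not meet $A_i$. By (1), the polynomials $\pi_{A_i}$ of degree $j$ are therefore linearly independent modulo the space measured by $\rho_j(E_j-N)$. So there are at most $\delta_j(N)$ of them. Summing over $j$ gives the claim. □

We cannot find the set in (b) efficiently. We can find a substitute if we allow a constant factor in the terms of lower degree. Call a nonempty set $N$, disjoint from $X$, *paid* if
$$|N|\le\delta_{d-1}(N)+(d-1)\sum_{j=1}^{d-2}\delta_j(N).$$

We use two standard facts [18, 9]. For a submodular function $f$ with $f(\emptyset)=0$, the Lovász extension
$$\hat f(w)=\int_0^1f(\{u:w_u\ge\theta\})\,d\theta$$
is convex on the unit cube. For integer-valued functions computable in polynomial time, a sum of such extensions can be minimized exactly under explicit rational linear constraints in polynomial time. The rounding below adapts that of Iwata and Nagano [11].

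**Lemma 3.** *There is a polynomial-time procedure that finds a paid set whenever some minimum transversal is not contained in $X$.*

**Proof:** Let $c=d-1$ and $E^-=E_1\cup\dots\cup E_{d-2}$. For $N$ disjoint from $X$ and $F\subseteq E^-$, put
$$g(N)=|N|-\delta_{d-1}(N),\qquad \psi(F)=\sum_{j=1}^{d-2}\big(\rho_j(F\cap E_j)-\rho_j(\emptyset)\big).$$
The function $\psi$ is monotone and submodular. Each edge of $E_{d-1}$ has exactly one vertex outside $X$. Hence $\rho_{d-1}(E_{d-1}-N)$ is a submodular function of the complement of $N$, and so $g$ is submodular. Both functions vanish on $\emptyset$.

For each vertex $v\notin X$, minimize $\hat g(w)+\hat\psi(y)$ over vectors with entries in $[0,1]$, subject to
$$w_v=1,\qquad y_e+\sum_{u\in e\setminus X}w_u\ge1\quad(e\in E^-).$$
Then test whether one of the sets $N_\theta=\{u:w_u\ge\theta\}$, $0<\theta\le1$, is paid. There are polynomially many of them, and all contain $v$.

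Suppose that $v\in N=S\setminus X$ for a minimum transversal $S$. The indicator vectors of $N$ and $E^--N$ are feasible. By Lemma 2(b), their value is at most $\psi(E^-)$, and so is the optimum.

If no $N_\theta$ is paid, then for every $\theta\in(0,1]$,
$$g(N_\theta)>c\big(\psi(E^-)-\psi(E^--N_\theta)\big)\ge0 .$$
An edge has at most $c$ vertices outside $X$, so every $e\in E^--N_\theta$ has $y_e\ge1-c\theta$. Consequently,
$$\hat g(w)>c\int_0^{1/c}\big(\psi(E^-)-\psi(\{e:y_e\ge1-c\theta\})\big)\,d\theta=\psi(E^-)-\hat\psi(y).$$
This contradicts the bound on the optimum. □

**Theorem 1.** *Fix denial constraints with at most $d\geq3$ database atoms each. Under the C-repair semantics, one can compute in polynomial time a set $X\subseteq D'$ that contains every uncertain tuple and satisfies*
$$|X|\le\binom{m+d-2}{d-1}+(d-1)\binom{m+d-2}{d-2}+m .$$
*In particular, there is a certifier with loss at most $m^{d-1}/(d-1)!+O(m^{d-2})$.*

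**Proof:** Start with $X=X_0$, and add paid sets for as long as Lemma 3 finds them. At the end, $X$ contains every minimum transversal. By Lemma 2(a), the quantity
$$|X|+\omega_{d-1}(X)+(d-1)\sum_{j=1}^{d-2}\omega_j(X)$$
never increases. Initially it is at most the stated bound, since $\sum_{j=0}^{d-2}\binom{m+j-1}{j}=\binom{m+d-2}{d-2}$. The certifier returns $D'\setminus X$. □

To obtain a kernel, we combine this with a representative family of traces, in the manner of [17, 19].

**Theorem 2.** *For the same constraints, one can compute in polynomial time a subinstance $D^*\subseteq D'$ that has exactly the same minimum transversals as $D'$, and at most $2m^{d-1}/(d-1)!+O(m^{d-2})$ tuples.*

**Proof:** The algorithm of Theorem 1 uses only the hypergraph and $X_0$. Run it, discard one edge $e\not\subseteq X$ if there is any, and repeat from $X_0$. Discarding $e$ does not lower $\tau$. Otherwise a minimum transversal of the remaining edges, together with a vertex of $e\setminus X$, would be a minimum transversal not contained in $X$.

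We end with a set $X$ obeying the bound of Theorem 1, and a family of conflicts inside $X$ that still has transversal number $\tau$. Hence, for every instance between $X$ and $D'$, the minimum transversals have size $\tau$ and lie in $X$.

Return to all conflicts of $D'$, and define the polynomials $\pi_A$ with $m+1$ variables. For each $j$, choose at most $\binom{m+j}{j}$ edges of $E_j$ whose trace polynomials span those of all edges in $E_j$. By (1), a set of at most $m$ tuples that meets the chosen traces meets the traces of all open edges.

Let $D^*$ be the union of $X$ and the chosen edges. Its minimum transversals are then transversals of $D'$, so the two instances have the same ones. Finally, $|D^*|\le|X|+\sum_{j=1}^{d-1}(d-j)\binom{m+j}{j}$. □

The instance $D^*$ arises from the consistent instance $D^*\setminus X_0$ by at most $m$ insertions, and all tuples of $D'\setminus D^*$ are certain. So it provides a kernel.

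### 3.2 The leading constants cannot be lowered

Let $a=d-1\ge2$, and consider the constraint
$$\varphi_d:\quad\neg\big(E(x_1,\dots,x_a)\wedge V(x_1)\wedge\dots\wedge V(x_a)\big).$$
A hypergraph $G$ with nonempty edges of size at most $a$ gives an incremental instance. The database $D$ stores each edge $e$ as one tuple $E(e)$, repeating entries if necessary. The sequence $U$ inserts $V(v)$ for every vertex $v$.

In a transversal, $E(e)$ can be replaced by $V(v)$ for any $v\in e$. So $D'$ has transversal number $\tau(G)$, and $E(e)$ is uncertain exactly when $\tau(G-e)<\tau(G)$. In terms of the independence number $\alpha$, this condition is $\alpha(G-e)>\alpha(G)$. When $G$ is complete and $a$-uniform, the conflicts form the extremal example of Gyárfás, Lehel and Tuza [10].

**Theorem 3.** *Let $d\ge3$ and $\varepsilon>0$. Unless* P = NP, *no certifier for $\varphi_d$ under the C-repair semantics has loss at most $(1-\varepsilon)m^{d-1}/(d-1)!$ for all sufficiently large $m$.*

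**Proof:** Given a graph $\Gamma$ on $s$ vertices and an integer $k$ with $a\le k\le s$, it is NP-hard to decide whether $\alpha(\Gamma)>k$. Form $G$ by adding to $\Gamma$ disjoint sets $W$ and $W'$ of sizes $s^2$ and $k-a+1$. Add as edges all $a$-subsets of $W$, and all pairs joining a vertex of $\Gamma$ to one of $W\cup W'$. For every $a$-subset $e$ of $W$,
$$\alpha(G)=\max(\alpha(\Gamma),k),\qquad\alpha(G-e)=\max(\alpha(\Gamma),k+1).$$
Thus the $\binom{s^2}{a}$ tuples $E(e)$ with $e\subseteq W$ are all certain if $\alpha(\Gamma)>k$, and all uncertain otherwise.

Since $s^2\le m\le s^2+2s$, their number is $(1-o(1))m^a/a!$. For large $s$, a certifier with the stated loss returns one of them exactly when $\alpha(\Gamma)>k$. □

**Example 2.** The factor $2$ in Theorem 2 is necessary, regardless of running time. Take the complete $a$-uniform hypergraph on $m\ge a$ vertices, and store each edge twice, in two different orders. The minimum transversals are exactly the sets of $m-a+1$ tuples of $V$. A subinstance that preserves them contains all of $V$.

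Suppose it omits a tuple storing $e$. Then the $V$-tuples outside $e$, together with the other tuple storing $e$ if present, form a transversal of size at most $m-a+1$. This is not a transversal of $D'$. So all $2\binom ma$ tuples of $E$ are needed. □

### 3.3 The exponent cannot be lowered, even at bounded arity

**Theorem 4.** *For every $d\ge3$ there is a fixed set of comparison-free denial constraints, with at most $d$ atoms each, with the following property. Under the C-repair semantics it has no compression of size $O(m^{d-1-\varepsilon})$ for any $\varepsilon>0$, unless* NP ⊆ coNP/poly. *All its relations have arity at most three, and at most two if $d$ is odd.*

We combine many instances of the following *labelling problem*. Let $\Lambda=[s]\times[4]$. Given $\Phi\subseteq\Lambda\times\Lambda$, decide whether there are $f,f':[s]\to[4]$ such that
$$\big((i,f(i)),(i',f'(i'))\big)\notin\Phi\quad\text{for all } i,i'.$$
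The problem is NP-hard by reduction from 3SAT. Let $f$ pick a literal in each clause, let $f'$ pick truth values, and let $\Phi$ forbid picking a false literal. Surplus labels duplicate other labels. An instance can be padded to any larger $s$.

As in [6], the instances are arranged in a table, from which a solution selects one. We index the table by the leaves of trees. A leaf is selected by deleting the siblings along its path, and testing the selection takes only one atom per level.

The obstacle is that deleting the path itself is much cheaper than deleting its siblings. We therefore charge for the siblings through separate, pairwise disjoint conflicts. Induced matchings of Ruzsa–Szemerédi type [20, 2] allow a small set of inserted tuples to activate these conflicts at any place in the trees. Related constructions are used for a different purpose in [7].

**Trees.** Let $h$ be a constant, to be fixed later. Let $K$ be the least power of two with $K\ge s\geq 2$, and put $Y=\{0,\dots,K-1\}^h$. Let $p=\lceil(d-1)/2\rceil$ and $p'=\lfloor(d-1)/2\rfloor$. We are given $t=K^{h(d-1)}$ instances $\Phi_{\lambda,\lambda'}$, indexed by $(\lambda,\lambda')\in Y^p\times Y^{p'}$.

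For each $\kappa\in\Lambda$, take a *left tree* whose nodes are the sequences over $Y$ of length at most $p$. Take also a *right tree*, defined in the same way with $p'$. The $8s$ trees are disjoint.

A *choice* is a tuple $\sigma=(\lambda,\lambda',f,f')$. Choices correspond bijectively to strings of $b=(d-1)h\log_2K+4s$ bits. The choice *selects* the left trees $(i,f(i))$ and the right trees $(i,f'(i))$. The *spine* of a left tree is its path from the root to $\lambda$, and that of a right tree is its path to $\lambda'$.

Let $Z(\sigma)$ consist of all children of spine nodes, in all trees, except the spine nodes of selected trees. Its size
$$\zeta=(d-1)s(4K^h-1)$$
does not depend on $\sigma$. The root-to-leaf paths that avoid $Z(\sigma)$ are exactly the spines of the selected trees.

**Ports.** Let $z=(u_1,\dots,u_{l-1},y)$ be a node at depth $l\ge1$ of a tree $\theta$, and put $u_0=0$. Define
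$$\operatorname{tag}(z)=\big(\langle y,u_r\rangle,\langle u_r,u_r\rangle\big)_{1\le r<l},$$
$$\operatorname{port}_r(z)=(\theta,\,l,\,r,\,y+u_r,\,\operatorname{tag}(z))\qquad(0\le r<l).$$
Let $W(\sigma)$ be the set of all ports of nodes in $Z(\sigma)$.

**Lemma 4.** *Distinct nodes of $Z(\sigma)$ have no common port. A non-root node whose ports all lie in $W(\sigma)$ belongs to $Z(\sigma)$.*

**Proof:** Nodes of $Z(\sigma)$ in the same tree and at the same depth share a parent $(u_1,\dots,u_{l-1})$. Among them, $y+u_r$ determines $y$. This proves the first claim.

Let $z'=(u'_1,\dots,u'_{l-1},y')$ have all its ports in $W(\sigma)$. For each $r$, there is a node $z_r=(u_1,\dots,u_{l-1},y_r)\in Z(\sigma)$ in the same tree with $\operatorname{port}_r(z_r)=\operatorname{port}_r(z')$. Thus $y_0=y'$, and all these nodes have the same tag. For $r\ge1$ we obtain
$$u'_r=u_r+(y_r-y_0),\qquad\langle y_r-y_0,u_r\rangle=0,\qquad\|u'_r\|=\|u_r\|.$$
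By Pythagoras, $y_r=y_0$, and so $u'_r=u_r$. Hence $z'=z_0$. □

**The control graph.** For a fixed port $x$, we can test whether $x\in W(\sigma)$ as follows. Read the vectors $u_r$ from $\sigma$ and recover $y$ by subtraction. Check that $y\in Y$, that the tag is correct, and that the resulting node is not on the spine of a selected tree. This reads $O(\log K)$ bits of $\sigma$, and can be done by a circuit with $(\log K)^{O(1)}$ gates of fan-in at most two.

Take one such circuit for each port. The circuits share only their input wires, which are the bits of $\sigma$. Each vertex of the control graph *asserts* values for some wires.

- For each bit of $\sigma$ and each of its two values, there are $\zeta+1$ vertices asserting that value.
- For each gate there is a *group*, with one vertex for each assignment to the gate's input wires. The vertex asserts this assignment and the resulting output of the gate.
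- For each port $x$ there is a group $\{x,\bar x\}$. Its vertices assert that the circuit of $x$ outputs $1$ and $0$, respectively.

Two vertices are adjacent if they assert opposite values for some wire. In particular, every group is a clique. The *block* of a port $x$ consists of $\{x,\bar x\}$ and the groups of its circuit.

**The database.** There are three kinds of constraints.

First, store $T_l(z^-,z)$ for every node $z$ at depth $l\ge1$ with parent $z^-$. Whenever $(\kappa,\kappa')\in\Phi_{\lambda,\lambda'}$, store $\mathit{Forb}(z,z')$, where $z$ is the leaf $\lambda$ of the left tree $\kappa$ and $z'$ is the leaf $\lambda'$ of the right tree $\kappa'$. Impose the $d$-atom constraint
$$\neg\Big(\bigwedge_{l=1}^{p}T_l(z_{l-1},z_l)\wedge\bigwedge_{l=1}^{p'}T_l(z'_{l-1},z'_l)\wedge\mathit{Forb}(z_p,z'_{p'})\Big).\tag{2}$$

Second, store $P_{l,r}(z,\operatorname{port}_r(z))$ for every node $z$ at depth $l$ and every $r<l$. For $1\le l\le p$, impose
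$$\neg\Big(T_l(z^-,z)\wedge\bigwedge_{r=0}^{l-1}\big(P_{l,r}(z,x_r)\wedge V(x_r)\big)\Big).\tag{3}$$
This has $2l+1$ atoms, which exceeds $d$ only if $d$ is even and $l=p\ge2$. In that case, merge $P_{p,0}$ and $P_{p,1}$ into one ternary relation, which leaves $d$ atoms.

Third, store the vertices and edges of the control graph in $V$ and $\mathit{Adj}$, and impose
$$\neg\big(V(x)\wedge\mathit{Adj}(x,y)\wedge V(y)\big).\tag{4}$$

Each non-root node gives exactly one conflict of type (3), which we call its *guard*. Put
$$k=b(\zeta+1)+\sum_{\text{groups }C}(|C|-1)+\zeta .$$

**Lemma 5.** *This database has a transversal of size at most $k$ if and only if some $\Phi_{\lambda,\lambda'}$ is positive.*

**Proof:** Let $f,f'$ solve $\Phi_{\lambda,\lambda'}$, and let $\sigma=(\lambda,\lambda',f,f')$. Delete the $V$-tuples of all vertices that make a false assertion under $\sigma$. Delete also the $T$-tuples entering the nodes of $Z(\sigma)$. These are exactly $k$ tuples.

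Constraint (4) now holds. The surviving ports are those in $W(\sigma)$, so (3) holds by Lemma 4. The surviving root-to-leaf paths are the spines of the selected trees, so (2) holds as well.

Conversely, let $S$ be a transversal with $|S|\le k$. An $\mathit{Adj}$-tuple in $S$ can be replaced by the $V$-tuple of an endpoint, so assume that $S$ has none. The surviving vertices are then independent. Hence $S$ removes at least $\zeta+1$ vertices for each bit, and all but at most one vertex of each group. Beyond these mandatory deletions, it has at most $\zeta$ *spare* deletions.

In particular, for each bit some vertex survives. The values asserted by these survivors define a choice $\sigma$.

Suppose that $x\in W(\sigma)$ and $V(x)\in S$. We claim that some group in the block of $x$ is deleted entirely, which takes a spare deletion. Otherwise, by induction along the circuit, the survivor of each group asserts the true values under $\sigma$. The survivor of $\{x,\bar x\}$ would then be $x$, a contradiction.

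Now $S$ meets the guard of each of the $\zeta$ nodes in $Z(\sigma)$. Each of these guards accounts for a spare deletion: its $T$-tuple, one of its $P$-tuples, or a deletion in the block of one of its ports. By Lemma 4, these deletions are distinct. They therefore exhaust the spare deletions.

So $S$ contains no $\mathit{Forb}$-tuple, and no $T$-tuple on the spine of a selected tree. By (2), the pair $f,f'$ solves $\Phi_{\lambda,\lambda'}$. □

**Proof of Theorem 4:** Let $\tau$ be the transversal number of the database above. Every conflict contains a tuple of $V$ or $T_1$. Let $m_0$ be the number of these tuples, and note that $m_0>k$. Add tuples $R(1),\dots,R(m_0-k)$ and the constraints
$$\neg(R(w)\wedge V(x)),\qquad\neg(R(w)\wedge T_1(z,z')).$$
Let $U$ insert the tuples of $V$, $T_1$ and $R$. The remaining tuples form a consistent instance $D$, and $m\le2m_0$.

A transversal of $D'$ contains either all of $R$, or all of $V$ and $T_1$. The least sizes in the two cases are $m_0-k+\tau$ and $m_0$. Hence $R(1)$ is uncertain exactly when $\tau\le k$. By Lemma 5, this happens exactly when one of the $t$ instances is positive.

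A tag consists of at most $d-2$ integers of size $O(K^2)$, so there are $O(sK^{h+2d-4})$ ports. Counting their blocks, the $2b(\zeta+1)$ vertices for the bits, and the $8sK^h$ tuples of $T_1$, we get $m=O(K^{h+2d})$.

Given $\varepsilon>0$, choose $h$ so large that $(h+2d)(d-1-\varepsilon)\le h(d-1)$. The constraints do not depend on $h$. The number $t$ and the construction time are polynomial in $s$. A compression of size $O(m^{d-1-\varepsilon})$ would output $O(t)$ bits, so Lemma 1 applies. □

## 4 Preprocessing under the A-Repair Semantics

In this section the domain is infinite, and tuples carry identifiers that constraints and queries ignore. A *cell* is one attribute of one tuple. An *A-repair* of $D'$ is a consistent instance obtained by changing as few cells as possible. This is the unit-weight case of the semantics in [16]. Its static complexity for FDs is studied in [14, 13].

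We assume throughout that $U$ consists of attribute changes. Since they can be undone, an A-repair changes at most $m$ cells.

### 4.1 Equality constraints and functional dependencies

For a bounded domain and fixed $m$, polynomial time was obtained in [16, Theorem 11]. Over an infinite domain, we combine a bounded search tree with the chase, representing unknown values by nulls as in [14].

**Theorem 5.** *Fix denial constraints whose only comparisons are $=$ and $\ne$. Under the A-repair semantics and $m$ attribute changes, incremental CQA for a ground atom or a fixed Boolean conjunctive query takes time $2^{O(m)}|D|^{O(1)}$. At most $2^{O(m)}$ tuples are uncertain.*

**Proof:** A *sketch* is obtained from $D'$ by marking some cells and writing a constant or a null in each of them. Nulls may repeat. Distinct nulls are read as distinct fresh constants. A sketch *leads to* an A-repair $D''$ if $D''$ changes all marked cells, and some assignment $\eta$ to the nulls gives these cells their values in $D''$.

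Start with no marked cells. If the current sketch is inconsistent, fix a violation and branch in the following ways.

1. Mark an unmarked cell in one of the tuples of the violation, and write a new null in it.
2. Take an atom $x\ne y$ of the violated constraint in which one side has a null as its value. Replace that null everywhere by the value of the other side.

Discard sketches with more than $m$ marked cells. Each step of type 2 eliminates a null, so the depth is at most $2m$. The branching degree is constant.

Suppose the current sketch leads to $D''$. If $D''$ changes an unmarked cell in a tuple of the violation, a branch of type 1 leads to $D''$. Otherwise $\eta$ maps these tuples to their versions in $D''$, preserving all equalities. As $D''$ is consistent, $\eta$ must identify the two sides of some inequality. Then a branch of type 2 leads to $D''$.

Hence, for every A-repair $D''$, some consistent leaf leads to $D''$. By minimality, that leaf is an A-repair and changes the same cells. It also maps homomorphically to $D''$, fixing the constants of the query. So it suffices to evaluate the query on the consistent leaves at minimum distance from $D'$. Every uncertain tuple is changed in one of these $2^{O(m)}$ leaves. □

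For FDs under C-repairs, the conflicts form a graph, for which vertex cover has a polynomial kernel. Under A-repairs the exponential bound is attained.

**Theorem 6.** *There is a fixed set of FDs on one relation such that, under the A-repair semantics and $m$ attribute changes:*

*(a) for infinitely many $m$, some instance has at least $2^{m/15}$ uncertain tuples;*

*(b) no certifier has loss $m^{O(1)}$, unless* P = NP;

*(c) there is no compression of size $m^{O(1)}$, unless* NP ⊆ coNP/poly.

We simulate an oblivious branching program of length $\ell$. It has disjoint layers of states $Q_0=\{q_0\},Q_1,\dots,Q_\ell=\{\top,\bot\}$. Step $i$ reads a Boolean variable $v(i)$. If the value read is $\beta$, it moves from $q\in Q_{i-1}$ to a state $\operatorname{next}(q,\beta)\in Q_i$. Variables may be read repeatedly. The program accepts if it ends in $\top$.

The relation has sixteen attributes. Three are *value attributes* $X_0,X_1,Z$. Each value attribute $A$ has companions $L_A,G_A,G'_A$. The remaining attributes are $B_0,B_1,P_0,P_1$. For each value attribute $A$ and each $c\in\{0,1\}$, the FDs are
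$$L_A\to A,\qquad A\to G_AG'_A,\qquad B_c\to Z,\qquad P_c\,X_{1-c}\,Z\to X_c .$$

The instance $D'$ has the following tuples, where $c=i\bmod2$.

- One *start tuple* has $L_{X_0}=0$ and $X_0=q_0$.
- For each step $i$, a *step tuple* has $X_0=X_1=Z=\bot$ and $P_c=B_0=B_1=1$. It also has $L_{X_{1-c}}=i-1$, $L_{X_c}=i$ and $L_Z=v(i)$.
- For each step $i$, state $q\in Q_{i-1}$ and bit $\beta$, a *transition tuple* has $P_c=1$, $X_{1-c}=q$, $Z=\beta$ and $X_c=\operatorname{next}(q,\beta)$.
- There are three *anchors*, each in $4\ell+1$ copies. One has $X_0=X_1=Z=\bot$. For each bit $\beta$, one has $B_\beta=1$ and $Z=\beta$.

In step tuples, all cells $G_A,G'_A$ hold $0$. In the other tuples, they hold $1$ if $A=\bot$ and $0$ otherwise. Every remaining cell holds a constant that occurs nowhere else.

The tuples other than step tuples satisfy the FDs. So writing fresh constants in the fifteen specified cells of each step tuple gives a consistent instance $D$, and $m=15\ell$. Call a transition tuple *final* if it is the last transition of the run on some input.

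**Lemma 6.** *If the program accepts some input, all final tuples are certain. Otherwise all of them are uncertain.*

**Proof:** Consider a consistent instance within distance $4\ell$ of $D'$. Some copy of each anchor is unchanged. Hence, in each step tuple and for each value attribute $A$, either $A$ is changed or both $G_A$ and $G'_A$ are. Also, at least one of $B_0,B_1$ is changed, since $Z$ cannot be both $0$ and $1$.

This already takes four changes per step tuple. So the three value cells and exactly one $B$-cell of each step tuple are changed, and nothing else is.

The unchanged cell $B_\beta$ forces $Z=\beta$. The FD $L_Z\to Z$ makes these bits agree with a single input. The FDs $L_{X_c}\to X_c$ pass states from the start tuple along the step tuples, and the transition tuples force each next state. So the step tuples record the run on that input. The last state is not $\bot$, because its cell was changed. Thus the program accepts.

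Conversely, take an accepting run. Write its states and bits in the step tuples, and in a step that reads $\beta$ write a fresh constant in $B_{1-\beta}$. The result is consistent and at distance $4\ell$. By the previous argument, no A-repair then changes a transition tuple.

If the program rejects every input, the distance to consistency is at least $4\ell+1$. Take any run and its final tuple $t$. Fill in the step tuples as before, but use a fresh constant for the last state. Also write a fresh constant in the cell $P_{\ell\bmod2}$ of $t$. The result is consistent and at distance $4\ell+1$. It is therefore an A-repair, and it does not contain $t$. □

**Proof of Theorem 6:** (a) Take a program that reads $\ell$ distinct variables, remembers all bits until the last step, and always rejects. It has $2^\ell$ final tuples.

(c) Take $t=2^r$ graphs on $s$ vertices, as instances of 4-Colourability. The program first reads $r$ bits that select a graph. Then, for each pair of vertices, it reads the four bits that encode their colours. Its states record the index of the graph, the bits of the current pair, and whether a monochromatic edge has been seen.

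This program has size polynomial in $t$ and $s$, and $m=O(r+s^2)$. It accepts some input exactly when one of the graphs is 4-colourable. By Lemma 6, this is decided by querying the final tuple of the all-zero input. If there were a compression of size $O(m^e)$, we could take $t=\Theta(s^{2e})$ and apply Lemma 1.

(b) Suppose a certifier has loss $O(m^e)$. Use the same program with $t=\Theta(s^{2e+1})$ copies of one graph. For each index, the run with all colour bits zero gives a different final tuple. For large $s$, the certifier returns one of these $t$ tuples exactly when the graph is 4-colourable. □

### 4.2 Order comparisons

**Theorem 7.** *Over the integers or the rationals, there is a fixed set of denial constraints with order comparisons for which incremental CQA for ground atoms, under the A-repair semantics and $m$ attribute changes, is W[1]-hard in $m$. Under the Exponential Time Hypothesis, it has no algorithm with running time $f(m)|D|^{o(m)}$ for computable $f$.*

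**Proof:** Take the constraints
$$\neg(X(i,x)\wedge x<1),\qquad\neg(X(i,x)\wedge\mathit{Max}(w)\wedge x\ge w),$$
$$\neg\big(X(i,x)\wedge X(j,y)\wedge\mathit{Bad}(u,u',v,v')\wedge i\ne j\wedge u\le x<u'\wedge v\le y<v'\big).$$

Let a graph on $\{1,\dots,n\}$ and an integer $k\le n$ be given. The instance $D$ contains $\mathit{Bad}(u,u+1,v,v+1)$ for all vertices $u,v$ that are equal or non-adjacent. It also contains $\mathit{Max}(n+2)$, and $X(i,n+1)$ for $1\le i\le k$. It is consistent. With $m=k+1$ changes, turn the last tuples into $\mathit{Max}(n+1)$ and $X(i,0)$.

Every repair must change the $k$ zeros. These changes alone restore consistency exactly when the new values lie in $[1,n+1)$ and their integer parts form a $k$-clique. So if there is a $k$-clique, $\mathit{Max}(n+1)$ is certain. If there is none, $D$ itself is an A-repair, and $\mathit{Max}(n+1)$ is uncertain.

Clique is W[1]-hard, and under the hypothesis it has no $f(k)n^{o(k)}$ algorithm [4]. Since $|D|=O(n^2)$, both claims follow. □

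## 5 Conclusions

Under C-repairs and constraints with at most $d\ge3$ atoms, polynomial time suffices to confine the effect of $m$ updates to about $m^{d-1}/(d-1)!$ tuples. Under the stated complexity assumptions, certifiers cannot improve this constant, and compressions cannot improve the exponent. Under unit-cost A-repairs, even FDs allow attribute changes to affect exponentially many tuples. So the two semantics differ sharply in a setting where both are fixed-parameter tractable.

The number of vertices that lie in some minimum transversal has been studied through $\tau$-critical hypergraphs. Its order of magnitude was found in [10], and its leading term for $d=3$ in [12]. Theorem 1 implies the leading term for every fixed $d$. What CQA needs beyond such extremal bounds is a small superset of these vertices that can be found without computing any minimum transversal.

Our lower bounds are worst-case over sets of constraints, and we have not determined the best exponent for each fixed set. One gap also remains for binary relations. For even $d\ge4$, Theorems 2 and 4 place the optimal exponent between $d-2$ and $d-1$, assuming NP ⊄ coNP/poly.
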